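# ON EXACT AND SECOND-ORDER MINIMAXITY OF THE $l_1$-RULE FOR A SPARSE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative mean, zero with probability at least $1-\varepsilon$, is observed in additive noise. For Gaussian noise, Johnstone showed that the best $l_1$-rule (soft thresholding) is minimax to first order only. We ask for which noise distributions it does better.

If the noise has a log-convex density on $(0,\infty)$, the $l_1$-rule is *exactly* minimax. This holds for every $\varepsilon$ and every convex loss that vanishes only at zero and has finite risks, and a least favorable prior is compound geometric. Under squared error we characterize exact minimaxity among all densities with finite variance. For $\chi^2$ noise it holds if and only if there are at most four degrees of freedom.

For centered noise that has finite variance, is unbounded above and has nondecreasing hazard rate $h$, we find the first two terms of the minimax squared error as $\varepsilon\to0$. If $h$ is regularly varying and $h(x)/h(\log x)\to\gamma$, the $l_1$-rule is second-order minimax if and only if $\gamma\le2$, and hard thresholding if and only if $\gamma\ge2$.

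*Key words and phrases.* Hazard rate, least favorable prior, minimax decision theory, nearly black object, renewal equation, soft thresholding.

## 1. Introduction

Soft thresholding, the estimator produced by an $l_1$ penalty, is the standard way to use the knowledge that most components of a mean vector vanish. Its minimax credentials are asymptotic and limited. For Gaussian noise, Johnstone (1994) showed that the best $l_1$-rule captures the leading term of the minimax risk and misses the next one. He also warned that his analysis depends on the noise model. We ask whether the defect belongs to the rule or to the noise. *For which noise distributions is the $l_1$-rule second-order minimax, and can it ever be exactly minimax?*

Let $X=\theta+Z$, where $\theta\ge0$ and $Z$ has known density $f$. The loss $L$ is convex, with $L(0)=0<L(u)$ for $u\neq0$ and $EL(Z+c)<\infty$ for all real $c$. Write $R(\theta,d)=EL(d(X)-\theta)$ and $r(G,d)=\int R(\theta,d)\,G(d\theta)$. The class $\mathcal G_\varepsilon$, $0<\varepsilon<1$, consists of the priors $G=(1-\varepsilon)\delta_0+\varepsilon H$ with $H$ a probability measure on $[0,\infty)$. Put

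$$m(d,\varepsilon)=\sup_{\mathcal G_\varepsilon}r(G,d)=(1-\varepsilon)R(0,d)+\varepsilon\sup_{\theta\ge0}R(\theta,d),\qquad m(\varepsilon)=\inf_d m(d,\varepsilon).\tag{1}$$

The $l_1$-rules are $d_\lambda(x)=(x-\lambda)_+$, and the hard threshold rules are $xI\{x>t\}$, $t\ge0$. Restricting the infimum in (1) to these families defines $m_{\rm soft}(\varepsilon)$ and $m_{\rm hard}(\varepsilon)$. Three lines of earlier work bear on the comparison of these quantities.

*Gaussian noise.* Under squared error, $m(\varepsilon)\sim m_{\rm soft}(\varepsilon)\sim2\varepsilon\log\varepsilon^{-1}$ [Bickel (1983); Donoho, Johnstone, Hoch and Stern (1992)]. Johnstone (1994) obtained three terms of $m(\varepsilon)$ by using the geometric prior

$$(1-\varepsilon)\sum_{j\ge0}\varepsilon^j\delta_{jn},\qquad n\sim(2\log\varepsilon^{-1})^{1/2}.\tag{2}$$

Donoho, Johnstone and Montanari (2013) compared thresholding with the minimax rule numerically. Guo, Weng and Maleki (2022) gave second-order expansions under constraints on signal strength.

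*Robust estimation.* The prior (2) goes back to Mallows (1978). He conjectured that geometric weights on equally spaced atoms are exactly least favorable in the signed Gaussian problem. Bickel and Collins (1983) proved that the least favorable prior is discrete. The clipped score behind the $l_1$-rule is exactly optimal in the gross error model of Huber (1964), but that model allows contamination that is not of the form signal plus noise.

*Other noise distributions.* Averkamp and Houdré (2003, 2005) studied soft thresholding in non-Gaussian noise, relative to the ideal risk and over Besov balls. Donoho and Jin (2006) treated sparse exponential scale parameters. These are first-order theories. We know of no earlier exact solution of (1) for unbounded noise, and of no second-order expansion of (1) outside the Gaussian case.

Section 2 gives the answers, first exact and then asymptotic. Section 3 contains the main arguments, and Section 4 draws consequences for vectors, signed means and convex penalties. Calculations are collected in the Appendix.

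## 2. Main results

Since $d_\lambda(X)-\theta=\max(Z-\lambda,-\theta)$, the risk of an $l_1$-rule is nondecreasing in $\theta\geq 0$, with limit $EL(Z-\lambda)$. Hence

$$m(d_\lambda,\varepsilon)=(1-\varepsilon)EL\big((Z-\lambda)_+\big)+\varepsilon EL(Z-\lambda).\tag{3}$$

This is a convex function of $\lambda$ that tends to infinity in both directions. Let $\lambda$ be a minimizer. With $L'$ the right derivative of $L$, define

$$k(z)=-L'(z-\lambda)f(z)=k_1(z)-k_2(z),$$

where $k_1=|k|I\{z<\lambda\}$ and $k_2=|k|I\{z>\lambda\}$. Identities between densities are understood almost everywhere. Differentiating (3) gives

$$\int k_2=\varepsilon\int k_1>0.\tag{4}$$

For squared error, (4) says that $\lambda$ is an expectile of the noise [Newey and Powell (1987)].

**THEOREM 1.** *Suppose that $f$ vanishes on $(-\infty,0)$ and that $\log f$ is finite and convex on $(0,\infty)$. Then, for every $0<\varepsilon<1$ and every loss as in Section 1,*

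$$m(\varepsilon)=m_{\rm soft}(\varepsilon).$$

*There is a probability measure $K$ on $[\lambda,\infty)$ with $\varepsilon\,k_1*K=k_2$. The prior*

$$G=(1-\varepsilon)\sum_{j\ge0}\varepsilon^jK^{*j}\tag{5}$$

*is least favorable, and $d_\lambda$ is Bayes against it. If $L$ is strictly convex, every minimax rule equals $d_\lambda$ almost everywhere on $(0,\infty)$.*

The theorem covers mixtures of exponentials, Pareto noise, and gamma and Weibull noise with shape at most 1, whenever the risks are finite. The prior (5) is (2) with the fixed step $n$ replaced by a random step.

*Exponential noise.* For $f(z)=e^{-z}$, $z>0$, the solution is explicit (see Section A1). Under squared error,

$$m(\varepsilon)=\varepsilon\lambda^2,\qquad(\lambda-1)e^\lambda=(1-\varepsilon)/\varepsilon.$$

A least favorable $H$ is the law of $\lambda$ plus an exponential variable with mean $\lambda/(\lambda-1)$. Under absolute error,

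$$m(\varepsilon)=\varepsilon\lambda,\qquad\lambda=\log(1+\varepsilon^{-1}),\qquad G(\{j\lambda\})=\frac{1-\varepsilon}{2}\Big(\frac{2\varepsilon}{1+\varepsilon}\Big)^j,\quad j\ge1.$$

Thus, for this noise and loss, a prior of the form that Mallows proposed is exactly least favorable for every $\varepsilon$.

*From here on the loss is squared error.* The next result shows that the mechanism behind Theorem 1 is the only possible one.

**THEOREM 2.** *Let $f$ be any density with finite variance, and fix $0<\varepsilon<1$. Then $m(\varepsilon)=m_{\rm soft}(\varepsilon)$ if and only if $Z$ is bounded below and, after a translation making $\operatorname{ess\,inf}Z=0$, some probability measure $H$ on $[\lambda,\infty)$ satisfies*

$$\varepsilon\,k*H=(1-\varepsilon)k_2.\tag{6}$$

*For gamma noise with shape $\beta$, this holds for every $\varepsilon$ if $\beta\le2$, and for no $\varepsilon$ if $\beta>2$.*

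*Second-order expansions.* Let $F$ be the distribution function of $Z$, and put $\bar F=1-F$. We now assume:

**(A)** $EZ=0$, $\sigma^2=EZ^2<\infty$, $\bar F>0$ everywhere, and the hazard rate $h=f/\bar F$ is nondecreasing.

Every centered log-concave density with support unbounded above satisfies (A). Define $U(y)$, $y>0$, by $\bar F(U(y))=e^{-y}$, and set

$$\ell=\log\varepsilon^{-1},\qquad q=U(\ell),\qquad b=\log q.$$

Thus $q$ is the upper $\varepsilon$-quantile of the noise. For $1\le y\le b$, let

$$t_y=U(\ell-b+2y),\qquad D(y)=t_y-U(y),\qquad\Delta=q-\min_{1\le y\le b}D(y).\tag{7}$$

It is convenient to work with the root risk $\rho=(m(\varepsilon)/\varepsilon)^{1/2}$ and its analogues $\rho_{\rm soft}$ and $\rho_{\rm hard}$.

**THEOREM 3.** *Assume (A) and let $\varepsilon\to0$. Then $\Delta\to\infty$, $\Delta=O(b)$ and*

$$\rho=q-\Delta+O\Big(1+\Delta\frac{\log b}{b}\Big).\tag{8}$$

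*In particular,*

$$m(\varepsilon)=\varepsilon q^2-2\varepsilon q\Delta\,(1+o(1)).\tag{9}$$

*The threshold rules correspond to the two ends of the range of $y$:*

$$\rho_{\rm soft}=D(1)+O(1),\qquad\rho_{\rm hard}=D(b)+O(1).\tag{10}$$

*The gap $\rho_{\rm soft}-\rho$ stays bounded if $h$ is bounded, and tends to infinity otherwise.*

Call a family of rules *second-order minimax* if its maximum risk exceeds $m(\varepsilon)$ by $o(\varepsilon q\Delta)$.

**THEOREM 4.** *Assume (A). Suppose that $h$ is regularly varying at infinity and that*

$$\gamma=\lim_{x\to\infty}\frac{h(x)}{h(\log x)}\in[1,\infty]$$

*exists. Let $a=U(b)$ be the upper $1/q$-quantile of the noise. Then, as $\varepsilon\to0$,*

$$\begin{aligned}
m_{\rm soft}(\varepsilon)&=\varepsilon q^2-2\varepsilon qa\{\gamma^{-1}+o(1)\},\\
m_{\rm hard}(\varepsilon)&=\varepsilon q^2-2\varepsilon qa\{1-\gamma^{-1}+o(1)\},\\
m(\varepsilon)&=\varepsilon q^2-2\varepsilon qa\{\max(\gamma^{-1},1-\gamma^{-1})+o(1)\}.
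\end{aligned}$$

*Thus the best $l_1$-rule is second-order minimax if and only if $\gamma\le2$. The best hard threshold rule is second-order minimax if and only if $\gamma\ge2$.*

For Gaussian noise, $\gamma=\infty$ and $a\sim(2\log q)^{1/2}$, which recovers the first two terms of expansion (14) in Johnstone (1994).

*The critical noise.* Every finite $\gamma\geq1$ occurs. Let $A$ be the continuous iterated logarithm: $A(x)=x$ on $[0,1]$, and $A(x)=1+A(\log x)$ for $x>1$. Since $xA'(x)=A'(\log x)\to0$, the hazard rate $h(x)=\gamma^{A(x)}$, $x\ge0$, is slowly varying, and it satisfies $h(x)=\gamma h(\log x)$ for $x>1$. Centering the noise does not change the limit $\gamma$.

So the transition takes place at hazard rate $2^{\log^*x}$, where $\log^*$ counts iterated logarithms. Even a hazard rate growing like $\log\log\log x$ lies on the Gaussian side. This is a statement about limits, and we do not suggest that it is visible at practical values of $\varepsilon$.

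When $h$ is bounded, the gap in Theorem 3 need not vanish. For Laplace noise, $f(z)=e^{-|z|}/2$, Section A7 shows that

$$\rho_{\rm soft}-\rho\to\tfrac32-\log4=0.113\ldots\tag{11}$$

Table 1 summarizes the comparison.

TABLE 1. *Performance of the best $l_1$-rule under squared error*

| Noise | Performance |
|---|---|
| Log-convex on $(0,\infty)$ with finite variance; gamma with shape $\le2$ | Exactly minimax for all $\varepsilon$ |
| Laplace; logistic; gamma with shape $>2$ | Never exactly minimax; $\rho_{\rm soft}-\rho$ bounded |
| Hazard rate $\gamma^{A(x)}$, $1<\gamma\le2$ | Second-order minimax; $\rho_{\rm soft}-\rho\to\infty$ |
| Hazard rate $\gamma^{A(x)}$, $\gamma>2$; density $\propto e^{-\lvert z\rvert^\beta}$, $\beta>1$ | First-order minimax only |

## 3. Least favorable priors and nearly minimax rules

The exact results come from finding a prior whose Bayes rule is $d_\lambda$. For $G=(1-\varepsilon)\delta_0+\varepsilon H$, equation (6) is equivalent to

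$$k*G=(1-\varepsilon)k_1.\tag{12}$$

The two lemmas below and the proof of Theorem 1 apply to the general loss of Section 1.

**LEMMA 1.** *Let $Z\ge0$. If $H$ is carried by $[\lambda,\infty)$ and (12) holds, then $d_\lambda$ is Bayes against $G$ and minimax, and $G$ is least favorable.*

PROOF. By (4), $\lambda>0$. An observation $x<\lambda$ can come only from $\theta=0$, and there $d_\lambda(x)=0$. For $x>\lambda$ and any action $v$, convexity gives

$$L(v-\theta)\ge L(x-\lambda-\theta)+L'(x-\theta-\lambda)(v-x+\lambda).$$

Integrate against $f(x-\theta)G(d\theta)$. The last term becomes a multiple of $(k*G)(x)=(1-\varepsilon)k_1(x)=0$. So $d_\lambda$ minimizes the posterior expected loss.

If $\theta\ge\lambda$, then $X>\lambda$ almost surely, and $R(\theta,d_\lambda)=EL(Z-\lambda)$. By (3), $r(G,d_\lambda)=m(d_\lambda,\varepsilon)$. Hence every rule $d$ satisfies $m(d,\varepsilon)\ge r(G,d)\ge m(d_\lambda,\varepsilon)$. □

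The difficulty in solving (12) is to keep the solution positive. We use a renewal argument, in the tradition of Kaluza's (1928) theorem on log-convex sequences.

**LEMMA 2.** *Let $k_1$ and $k_2$ be nonnegative integrable functions with positive integrals, carried by $(0,\lambda)$ and $(\lambda,\infty)$ respectively. Suppose that, for some real $\alpha$, the function $u(z)=e^{\alpha z}k_1(z)$ is nonincreasing on $(0,\lambda)$ and $v(z)=e^{\alpha z}k_2(z)$ is nondecreasing on $(\lambda,\infty)$. Then $k_1*\nu=k_2$ for some positive measure $\nu$ on $[\lambda,\infty)$.*

PROOF. Take right-continuous versions, and suppose first that $u(0+)<\infty$. Then $u/u(0+)$ is, on $[0,\infty)$, the survival function of a law $P$ on $(0,\lambda]$. Its renewal measure $V=\sum_{j\ge0}P^{*j}$ satisfies

$$u*V=u(0+)I_{[0,\infty)}$$

[Feller (1971), Chapter XI]. The Stieltjes measure $dv$ is positive and carried by $[\lambda,\infty)$. Hence so is $\tilde\nu=V*dv/u(0+)$, and $u*\tilde\nu=v$. Take $\nu(dz)=e^{-\alpha z}\tilde\nu(dz)$.

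If $u(0+)=\infty$, apply this to $k_{1,n}=e^{-\alpha z}\min(u,n)$, obtaining measures $\nu_n$. Since

$$\nu_n([x,\infty))\int k_{1,n}\le\int_x^\infty k_2,$$

the $\nu_n$ are bounded and tight. As $k_{1,n}\to k_1$ in $L^1$, any weak limit point solves $k_1*\nu=k_2$. □

PROOF OF THEOREM 1. Let $-\alpha$ be a subgradient of $\log f$ at $\lambda>0$. Then $e^{\alpha z}f(z)$ is nonincreasing on $(0,\lambda)$ and nondecreasing on $(\lambda,\infty)$. The same is true of $|L'(z-\lambda)|$, so Lemma 2 applies.

By (4), the measure $\nu$ has mass $\varepsilon$. Put $K=\nu/\varepsilon$. The prior (5) satisfies $G=(1-\varepsilon)\delta_0+\varepsilon K*G$, and $K*G$ is carried by $[\lambda,\infty)$. Moreover,

$$k*G=k_1*(G-\varepsilon K*G)=(1-\varepsilon)k_1.$$

Now apply Lemma 1. Any minimax rule is Bayes against $G$, whose marginal density is positive on $(0,\infty)$. This gives uniqueness when $L$ is strictly convex. □

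PROOF OF THEOREM 2. Sufficiency is Lemma 1. For necessity, suppose that $d_\lambda$ is minimax. A separation argument (see Section A2) produces a finite measure $G$ on $[0,\infty)$, with $G(\{0\})>0$, such that

$$\int(d_\lambda(x)-\theta)f(x-\theta)\,G(d\theta)=0\quad\text{for almost all }x.\tag{13}$$

On $x>\lambda$, this says that $k*G=0$. Since $k_2\ne0$, the measure $G$ must charge $(0,\infty)$. Integrating (13) over $x<\lambda$ gives

$$\int\theta F(\lambda-\theta)\,G(d\theta)=0.$$

Hence $Z$ is bounded below. Once $\operatorname{ess\,inf}Z=0$, the same identity shows that $G$ is carried by $\{0\}\cup[\lambda,\infty)$.

It follows that $k*G=G(\{0\})k_1$. Integrating and using (4), we get $G(\{0\})=(1-\varepsilon)G([0,\infty))$. After normalization, $G$ satisfies (12). Gamma noise is treated in Section A3. □

PROOF OF THEOREM 3. Throughout, $\varepsilon$ is small and $C$ denotes constants that depend only on $f$.

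The function $\Lambda=-\log\bar F$ is convex, with derivative $h$ and inverse $U$. Also $h_0=h(0)>0$, because $F(0)>0$. The variable $\Lambda(Z)$ is standard exponential, so Jensen's inequality gives $\Lambda(0)\le1$. Therefore, on $[1,\infty)$, $U$ is nonnegative and has slope at most $1/h_0$. Consequently $b=O(\log\ell)$ and

$$0\le U(y)\le Cy,\qquad|t_y-q|\le b/h_0,\qquad D(y)=q+O(b),\qquad1\le y\le b.\tag{14}$$

Thus $\Delta=O(b)$. Taking $y=b/2$ in (7) gives

$$\Delta\ge U(b/2)\ge\frac{b/2-1}{h(q/2)}.\tag{15}$$

The first inequality shows that $\Delta\to\infty$.

*Upper bound.* Fix $y\in[1,b]$, write $t=t_y$, and choose $J$ with $e^y\le J\le\min(t,2e^y)$. This is possible, since $t\ge q\ge e^y$ for $y\ge b/2$, and $t\ge\sqrt q\ge e^y$ for $y\le b/2$. Consider the rule with a jump of height $J$ at $t$:

$$d(x)=(x-t+J)\,I\{x>t\}.\tag{16}$$

Given $Z>t$, the overshoot $Z-t$ is stochastically smaller than an exponential variable with rate $h_0$. Also $\bar F(t)=\varepsilon qe^{-2y}$. Hence

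$$R(0,d)\le CJ^2\bar F(t)\le C\varepsilon q.$$

Section A4 shows that

$$\sup_{\theta\ge0}R(\theta,d)\le D(y)^2+Cq.\tag{17}$$

It follows that

$$\rho\le D(y)+C,\qquad1\le y\le b.\tag{18}$$

For $y=b$ we may take $J=t$, which makes (16) a hard threshold rule. So also $\rho_{\rm hard}\le D(b)+C$.

*Lower bound.* As in the Gaussian first-order theory, we use a two-point prior $(1-\varepsilon)\delta_0+\varepsilon\delta_\mu$, $\mu>0$. Its Bayes risk is $\varepsilon\mu^2\{1-Ew(Z)\}$, where

$$w(z)=\frac{\varepsilon f(z)}{(1-\varepsilon)f(z+\mu)+\varepsilon f(z)}.$$

Since $f=he^{-\Lambda}$ and $h$ is nondecreasing,

$$w(z)\le W(z):=2\varepsilon\,e^{\Lambda(z+\mu)-\Lambda(z)}.\tag{19}$$

The function $W$ is nondecreasing, by convexity of $\Lambda$. Choose

$$\mu=q-\Delta-\eta,\qquad\eta=\frac{\log b}{h(q/2)}.$$

For $1\le y\le b$ we have $U(y)+\mu\le t_y-\eta$, and $t_y-\eta\ge q/2$ by (14). Hence

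$$\Lambda(U(y)+\mu)\le\ell-b+2y-\log b,\qquad W(U(y))\le\frac{2e^y}{qb}.$$

Split the expectation according to whether the exponential variable $\Lambda(Z)$ lies below 1, in $[1,b]$, or above $b$. Using $w\le1$ on the last range,

$$Ew(Z)\le\frac{2e}{qb}+\int_1^b\frac{2}{qb}\,dy+\frac1q\le\frac Cq.$$

Therefore $\rho\ge q-\Delta-\eta-C$. By (15), $\eta=O(\Delta\log b/b)$. Together with (18), this proves (8), and (9) follows by squaring. The rest of (10) is verified in Section A5.

*The gap.* Suppose that $h$ is unbounded. For each fixed $y\geq1$,

$$D(1)-D(y)\ge U(y)-U(1)-\frac{2(y-1)}{h(q/2)}\longrightarrow U(y)-U(1).$$

The constant in (18) does not depend on $y$, so (10) gives $\rho_{\rm soft}-\rho\to\infty$.

Suppose instead that $h\uparrow h_\infty<\infty$. Take $\mu=U(\ell-b)=D(1)+O(1)$ in (19). Then

$$W(z)\le(2/q)\,e^{h_\infty z_+-\Lambda(z)}.$$

Since $f\le h_\infty e^{-\Lambda}$ and $\Lambda(z)/z\to h_\infty$, we get $EW(Z)\le C/q$. So $\rho\ge D(1)-C$, and the gap is bounded. □

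PROOF OF THEOREM 4. Regular variation gives (see Section A6), uniformly in $1\le y\le b$,

$$\frac{q-D(y)}a=\begin{cases}\dfrac yb+\dfrac1\gamma\Big(1-\dfrac{2y}b\Big)+o(1),&\gamma<\infty,\\[2mm] U(y)/a+o(1),&\gamma=\infty.\end{cases}\tag{20}$$

In both cases the main term is monotone in $y$. Its limiting values at $y=1$ and $y=b$ are $\gamma^{-1}$ and $1-\gamma^{-1}$. Hence $\Delta/a\to\max(\gamma^{-1},1-\gamma^{-1})$. Since $a\to\infty$ and $a=O(b)$, the expansions follow from (9) and (10). □

REMARK. The rule (16) explains the constant 2. A jump of height $e^y$ multiplies the loss from a false alarm by $e^{2y}$, so the threshold must rise by about $2y/h(q)$. In return, the jump helps signals lying as far as $U(y)$ below the threshold. For finite $\gamma$ and $y$ of order $b$, this distance is about $y/h(\log q)$. A jump pays when the second quantity exceeds the first.

## 4. Discussion

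*Nearly black objects.* Let $X_i=\theta_i+Z_i$, $1\le i\le n$, with independent errors of density $f$. Let $m_n(\varepsilon)$ be the minimax mean squared error per coordinate over nonnegative vectors with at most $n\varepsilon$ nonzero entries. For log-convex noise on $(0,\infty)$ with finite variance, and for gamma noise with shape at most 2,

$$m_n(\varepsilon)\to m_{\rm soft}(\varepsilon)\qquad\text{for each fixed }\varepsilon.\tag{21}$$

This is proved in Section A8. Coordinatewise soft thresholding is then asymptotically minimax among all estimators at every sparsity level, and not only as $\varepsilon\to0$.

*Signed means.* Mallows' problem allows $H$ to charge the whole line. Our lower bounds remain valid, and two of the upper bounds extend.

First, suppose that $Z\ge0$, that (6) holds, and that $\lambda\ge2EZ$. Use the rule $d_\lambda(x)+\min(x,0)$. Its risk is unchanged for $\theta\ge0$. For $\theta<0$ its error lies in $[0,Z]$, so its risk is at most $EZ^2\le E(Z-\lambda)^2$. The rule is therefore exactly minimax for signed means. For exponential noise this covers all $\varepsilon\le(1+e^2)^{-1}$.

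Second, suppose that $Z$ is symmetric and satisfies (A). Passing to the odd extension of (16) doubles the risk at zero and adds at most $\sigma^2$ to the supremum in (17). So (8) and (9) hold for signed means as well.

*Other convex penalties.* A coordinatewise convex penalty, such as maximum entropy, gives a 1-Lipschitz rule $d$. Assume (A), and write $\tau^2=\sup_\theta R(\theta,d)$. Then $|d(\theta)-\theta|\le\tau+\sigma$ for $\theta\ge0$, so $|d|\ge d_{\tau+\sigma}$ everywhere. By (3),

$$\rho_{\rm soft}\le\{m(d,\varepsilon)/\varepsilon\}^{1/2}+2\sigma.$$

In the setting of Theorem 4, therefore, no such penalty is second-order minimax when $\gamma>2$.

*Open cases.* Two-sided noise with tails heavier than exponential is covered by Theorem 2, which rules out exact minimaxity, but not by our expansions. Our results also leave Mallows' conjecture for Gaussian noise untouched.

## APPENDIX

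**A1. Exponential noise.** A hat denotes the Laplace transform at $s\ge0$, and $p=s+1$. Equation (6) reads $\varepsilon\hat H/(1-\varepsilon)=\hat k_2/\hat k$.

For squared error, (4) is $(1-\varepsilon)e^{-\lambda}=\varepsilon(\lambda-1)$, and

$$\hat k_2/\hat k=\frac{e^{-\lambda p}}{\lambda p-1}.$$

This identifies $H$. Formula (3) equals $2(1-\varepsilon)e^{-\lambda}+\varepsilon\{(\lambda-1)^2+1\}=\varepsilon\lambda^2$.

For absolute error, (4) is $(1+\varepsilon)e^{-\lambda}=\varepsilon$, and

$$\hat k_2/\hat k=\frac{e^{-\lambda p}}{1-2e^{-\lambda p}}=\sum_{j\ge1}2^{j-1}e^{-j\lambda p}.$$

Formula (3) equals $(1+\varepsilon)e^{-\lambda}+\varepsilon(\lambda-1)=\varepsilon\lambda$.

**A2. Proof of (13).** Let $\varphi$ be continuous with compact support. Since $|d_\lambda(X)-\theta|\le|Z-\lambda|$, dominated convergence shows that $R(\theta,d_\lambda+\varphi)$ extends continuously to $\theta\in[0,\infty]$. Its value at infinity, $E(Z-\lambda)^2$, does not depend on $\varphi$.

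The integrated risk is convex in $\varphi$. It is affine and continuous in $H$ on the compact convex set of probability measures on $[0,\infty]$. For such a function the infimum over $\varphi$ and the maximum over $H$ may be interchanged [Fan (1953)]. As $d_\lambda$ is minimax, there is a prior $G^*=(1-\varepsilon)\delta_0+\varepsilon H^*$ on $[0,\infty]$ with

$$r(G^*,d_\lambda+\varphi)\ge m(d_\lambda,\varepsilon)\ge r(G^*,d_\lambda)\quad\text{for all }\varphi.$$

Let $G$ be the restriction of $G^*$ to $[0,\infty)$. Differentiating along multiples of $\varphi$ gives

$$\int E_\theta\big[(d_\lambda(X)-\theta)\varphi(X)\big]\,G(d\theta)=0.$$

The left side of (13) is thus an integrable function orthogonal to every $\varphi$, so it vanishes.

**A3. Gamma noise.** By scale invariance, take $f(z)\propto z^{\beta-1}e^{-z}$. Theorem 1 covers $\beta\le1$.

Let $\beta>2$, and suppose that (6) holds. Integrate it over $(\lambda,\lambda+y)$. Since $k\le2\lambda f$, the left side is at most $2\varepsilon\lambda F(y)=O(y^\beta)$ as $y\downarrow0$. The right side is asymptotic to $(1-\varepsilon)f(\lambda)y^2$. This is a contradiction.

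Let $1<\beta\le2$. By (4), $\int k>0$, that is, $\lambda>EZ=\beta$. Put $g(y)=y(\lambda+y)^{\beta-1}$ for $y>0$, and $g(y)=0$ otherwise. For $y>0$,

$$g''(y)=(\beta-1)(\lambda+y)^{\beta-3}(2\lambda+\beta y)>0.$$

So $g$ is convex on the line, and its distributional second derivative is a positive measure. With $p=s+1$,

$$\frac{\hat k_2(s)}{\hat k(s)}=\frac{e^{-\lambda p}}{\lambda\Gamma(\beta)}\cdot p^2\hat g(p)\cdot p^{-(2-\beta)}\cdot\Big(1+\frac{\beta/\lambda}{p-\beta/\lambda}\Big).$$

As a function of $s\geq0$, each factor is the Laplace transform of a finite positive measure on $[0,\infty)$. The first of these measures is concentrated at $\lambda$. Their convolution is therefore carried by $[\lambda,\infty)$, and by (4) its mass is $\varepsilon/(1-\varepsilon)$. Normalizing it gives a solution $H$ of (6).

**A4. Proof of (17).** Put $c=t-J\in[0,t]$, $v=U(y)$ and $u=t-\theta$. Then

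$$R(\theta,d)=\theta^2F(u)+E[(Z-c)^2;Z>u]\le B(u)+Cq,$$

where $B(u)=(t-u)^2F(u)+c^2\bar F(u)$.

If $u<0$, then $|u|F(u)\le E|Z|$ and $u^2F(u)\le\sigma^2$. Hence

$$B(u)\le t^2F(u)+c^2\bar F(u)+Cq\le B(0)+Cq.$$

It remains to prove $B(u)\le(t-v)^2+Cq$ for $0\le u\le t$.

If $J\le2v$, then $e^y\le Cy$, so $y$ and $v$ are bounded. In that case $B(u)\le t^2$ suffices.

Let $J>2v$. For $u\ge v$, both $t-u$ and $c$ lie in $[0,t-v]$, and the bound is immediate. For $0\le u<v$,

$$\theta^2-c^2=(J-u)(\theta+c)\ge\tfrac12e^y\theta,\qquad\bar F(u)\ge e^{-y+h_0(v-u)}.$$

Also $\theta^2\le(t-v)^2+2\theta(v-u)$. Therefore

$$B(u)=\theta^2-(\theta^2-c^2)\bar F(u)\le(t-v)^2+\theta\big\{2(v-u)-\tfrac12e^{h_0(v-u)}\big\}.$$

The expression in braces is bounded above, and $\theta\le t\le2q$. This proves (17).

**A5. Proof of (10).** *Soft thresholding.* Let $\lambda_0=U(\ell-b)=D(1)+O(1)$, so that $\bar F(\lambda_0)=\varepsilon q$ and $\lambda_0\le q$. For any threshold $\lambda$, (3) gives

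$$m(d_\lambda,\varepsilon)/\varepsilon=(1-\varepsilon)\varepsilon^{-1}E(Z-\lambda)_+^2+\lambda^2+\sigma^2.$$

At $\lambda=\lambda_0$ this is at most $\lambda_0^2+Cq$. For $\lambda\ge\lambda_0$ it is at least $\lambda_0^2$. For $\lambda=\lambda_0-u$ with $u>0$, it is at least

$$qu^2/2+\lambda_0^2-2\lambda_0u\ge\lambda_0^2-2q.$$

Thus $\rho_{\rm soft}=\lambda_0+O(1)$.

*Hard thresholding.* The upper bound was proved in Section 3. Consider any threshold $t\geq0$. If $t\le q/2$, the risk at zero is at least

$$(q/2)^2\bar F(q/2)\ge\varepsilon(q/2)^2e^{h_0q/2},$$

which is of larger order than $\varepsilon q^2$.

If $t>q/2$, the risk at $\theta=t-U(b)$ is at least $(t-U(b))^2(1-1/q)$. This gives the required lower bound when $t\ge t_b$. When $t=t_b-u$ with $u>0$, use $\bar F(t_b)=\varepsilon/q$ to see that the risk at zero is at least $\varepsilon qe^{h_0u}/4$. Since $D(b)\le2q$, the maximum risk (1), divided by $\varepsilon$, is then at least

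$$D(b)^2-Cq+q\{e^{h_0u}/8-4u\}\ge D(b)^2-Cq.$$

**A6. Proof of (20).** We use standard facts on regular variation [Bingham, Goldie and Teugels (1987), Chapter 1]. Let $\kappa=h(q)$. By (14) and the uniform convergence theorem, $h\sim\kappa$ uniformly between $q$ and $t_y$. Hence, uniformly in $y$,

$$q-D(y)=U(y)+(b-2y)/\kappa+o(b/\kappa).\tag{22}$$

Let $\gamma=\infty$. We have $a\ge(b-1)/h(a)$. Since $a\le Cb$, we also have $h(a)\le Ch(b)$. Thus

$$\frac b{\kappa a}\le C\,\frac{h(\log q)}{h(q)}\to0,$$

and (20) follows from (22).

Let $\gamma<\infty$. A positive index of regular variation would force $\gamma=\infty$, so $h$ is slowly varying. Hence

$$h(\sqrt x)\sim\gamma h(\tfrac12\log x)\sim h(x).$$

By Karamata's theorem, $\Lambda(x)\sim xh(x)$, so its inverse $U$ is regularly varying with index 1. In particular $\sqrt b\le a\le Cb$ eventually, whence $h(a)\sim h(b)\sim\kappa/\gamma$. It follows that

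$$b=\Lambda(a)\sim a\kappa/\gamma.$$

Finally, monotonicity and regular variation give $U(y)/a=y/b+o(1)$ uniformly on $[1,b]$. Substitution in (22) yields (20).

**A7. Proof of (11).** Let $\psi(x)=x$ for $x\ge\frac32$, and $\psi(x)=\frac32e^{2x-3}$ otherwise. Let

$$\pi(du)=2e^{-3/2}\delta_{3/2}(du)+2e^{-u}I\{u>\tfrac32\}\,du,\qquad c=4e^{-3/2}.$$

The Laplace density is the Green function of $1-d^2/dx^2$. From this one checks that

$$f*\pi(x)=\psi(x)e^{-x},\qquad\int\psi(x)^2e^{-x}dx=\int u\,\pi(du)=2c.$$

Likewise, $f*\psi(u)-u$ vanishes for $u\ge\frac32$. For $v=\frac32-u>0$ it equals $v-\frac32+2e^{-v}-\frac12e^{-2v}$, which is nonnegative.

For the upper bound, use $d(x)=\psi(x-\tau)$ with $\tau>0$. Its risk at zero is at most $ce^{-\tau}$. At $\theta=\tau+u$ with $u\ge0$,

$$R(\theta,d)=\tau^2-2\tau\{f*\psi(u)-u\}+E\{\psi(u+Z)-u\}^2\le\tau^2+C.$$

For $0\le\theta<\tau$, we have $R(\theta,d)\le\theta^2+E\psi(Z)^2\le\tau^2+C$.

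For the lower bound, it suffices to consider rules $d\ge0$. Let $\tau^2=\sup_\theta R(\theta,d)$. The bias is at most $\tau$ in absolute value, so $Ed(\tau+u+Z)\ge u$ for $u\geq0$. Integration against $\pi$ gives

$$\int d(\tau+x)\psi(x)e^{-x}dx\ge2c.$$

Also,

$$\int\frac{\psi(x)^2e^{-2x}}{f(\tau+x)}\,dx\le4ce^\tau+Ce^{-2\tau}.$$

By the Cauchy–Schwarz inequality, $R(0,d)\ge ce^{-\tau}/(1+Ce^{-3\tau})$.

Now put $\Psi(c)=\min_\tau\{\tau^2+ce^{-\tau}/\varepsilon\}$. The two bounds give $\rho^2=\Psi(c+o(1))+O(1)$, while (3) gives $\rho_{\rm soft}^2=\Psi(1-\varepsilon)+O(1)$. The minimizer $\tau_c$ solves $2\tau e^\tau=c/\varepsilon$. Hence $\Psi(c)^{1/2}=\tau_c+1+o(1)$ and $\tau_1-\tau_c\to-\log c$, locally uniformly in $c>0$. This is (11).

**A8. Proof of (21).** We adapt the usual minimax Bayes argument [compare Donoho, Johnstone, Hoch and Stern (1992)]. Coordinatewise thresholding gives $m_n(\varepsilon)\le m_{\rm soft}(\varepsilon)$.

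For the reverse inequality, fix $\varepsilon'<\varepsilon$ and draw the $\theta_i$ independently from a least favorable prior for $\varepsilon'$. The Bayes risk per coordinate is $m_{\rm soft}(\varepsilon')$. Fix $M>EZ^2$. Given any estimator, project it onto the ball of radius $(Mn)^{1/2}$ about the data vector.

Consider the event that at most $n\varepsilon$ of the $\theta_i$ are nonzero and $\sum Z_i^2\le Mn$. Its probability tends to 1, and on it the projection does not increase the loss. Off it, the loss per coordinate is at most $2M+2n^{-1}\sum Z_i^2$, which is uniformly integrable. Hence

$$m_{\rm soft}(\varepsilon')\le m_n(\varepsilon)+o(1).$$

The function $m_{\rm soft}$ is concave, and so continuous on $(0,1)$. Letting $\varepsilon'\uparrow\varepsilon$ completes the proof.
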